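# Sharp long-horizon limits on signaling in competitive exploration

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** A forager that finds food often reveals the find to its competitors. Does the group gain? Wolfe and Plotkin found numerically that, for two ε-greedy foragers sharing a near and a distant reward on a lattice, a signal of discovery can raise the collective payoff at the worst Nash equilibrium by up to 20.9%. Here we prove limits on this signal in their model as the foraging horizon grows. For a fixed reward ratio, and away from two critical curves, its benefit at pure equilibria vanishes. Its cost does not. Uniformly in distance and reward ratio, every equilibrium with the signal asymptotically retains at least $(3+\sqrt2)/7\approx63.1\%$ of the best collective payoff available without it. This constant is sharp, even where every pure equilibrium without the signal is asymptotically optimal. At one point of the original parameter sweep, the worst equilibrium loses more than 29%. These examples rest on a threat to follow the discoverer. We also construct a strict equilibrium, a race to discover, whose loss approaches one seventh. For a fixed reward ratio away from the two curves, this is the largest limiting loss at pure equilibria that find the distant reward with nonvanishing probability.

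---

Animals that forage together learn from each other's success. A call, a scent, or the sight of a feeding neighbor shows that food has been found. Such a cue can help a group divide its effort, since an animal that knows a patch is taken may look elsewhere. But it also changes the value of searching, because the finder's reward now depends on how others react.

Wolfe and Plotkin (2026) introduced a minimal setting for this problem. Two foragers begin at a small reward, and each chooses how often to move at random. Frequent exploration finds a larger, distant reward sooner, but wastes more of it afterward. Selfish choices often fail to produce the division of labor that would serve the pair best. The authors then let a forager change its exploration rate when its competitor makes the discovery. They tested this signal on dilemmas in which both foragers explore, and it removed many of them. Their computations leave open whether the benefit survives at long horizons, and what the signal does where there was no dilemma to remove.

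Theory for shared resources offers a natural guess. When two players split the resources they both select, every equilibrium attains at least $2/3$ of the optimum (Gairing 2009). Public information about resource values can hurt, but it cannot lower the worst equilibrium by more than this same factor (Ferguson et al. 2023). A signal of discovery falls outside that theory, because it is triggered by a player's own behavior.

Here we ask how far the benefit of signaling extends, and how large its cost can be. We first show that at long horizons, away from two critical curves, the signal leaves the collective payoff of existing dilemmas unchanged. We then show that it creates new dilemmas, with an exact long-horizon worst case below $2/3$. Finally, we show that the response found beneficial by Wolfe and Plotkin, retreating once the competitor succeeds, can itself sustain a wasteful race.

## Model

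### Two foragers and a signal

We use the Markov chain model of Wolfe and Plotkin. Two agents start at site $0$ of $\{0,\dots,d\}$. Site $0$ pays $1$ per step, site $d$ pays $R$, and other sites pay nothing. Agents at the same site split its reward equally. Rewards are discounted by $\gamma$, and $T=1/(1-\gamma)$ is the horizon. An environment is *admissible* if $d\ge2$ and their condition $\gamma^dR>2$ holds. We consider only admissible environments.

An agent with exploration rate $\varepsilon\in[0,1]$ has *bias* $\delta=1-\varepsilon$. Its moves depend on whether it has visited $d$:

| | At $0$ | At $0<s<d$ | At $d$ |
|---|---|---|---|
| Before discovery | stays with probability $\delta$, else right | left with probability $(1+\delta)/2$, else right | |
| After discovery | right | right with probability $(1+\delta)/2$, else left | stays with probability $\delta$, else left |

In the *baseline game* a strategy is one rate. In the *signaling game* it is a pair $(\varepsilon,\varepsilon')$: the agent starts with rate $\varepsilon$, and switches permanently to $\varepsilon'$ if its competitor reaches $d$ strictly before it does.

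We write $u_i$ for agent $i$'s expected discounted reward divided by $T$. The collective payoff is $W=u_1+u_2$, and $W^*$ is its maximum in the baseline game. Two agents that stay at $0$ obtain $W=1$. Equilibria are exact pure Nash equilibria unless stated otherwise.

### The long-horizon limit

A *long-horizon limit* is a sequence of environments with
$$T\to\infty,\qquad \tanh\frac{\ln T}{2d}\to b\in[0,1].$$
The reward ratio $R$ is fixed unless we say otherwise. Every sequence with $T\to\infty$ has a subsequence along which the second limit exists, and a fixed distance gives $b=1$.

The number $b$ separates the biases that find the distant reward within the horizon from those that do not. After discovery, an agent on a long lattice spends about a fraction $\delta$ of its time at $d$. Two quantities therefore govern the game:
$$V=Rb,\qquad F=Rb\,(1-b/2).$$
An efficient explorer earns $V$ when it has the distant site to itself, and $F$ when a second efficient explorer joins it.

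## Results

### The benefit of signaling vanishes at long horizons

Without the signal, the curves $V=1/2$ and $F=1$ separate three regimes (Table 1). Both agents stay when $V<1/2$, both explore when $F>1$, and in between they divide the labor optimally.

**Table 1** Limiting collective payoffs at fixed $R$

| Region | $W^*$ | Every baseline equilibrium | Signaling equilibria |
|---|---|---|---|
| $V<1/2$ | $1+V$ | $1$ | all give $1$ |
| $V>1/2$, $F<1$ | $1+V$ | $1+V$ | none exceeds $1+V$ |
| its part with $F<1/2$ | $1+V$ | $1+V$ | one gives $1$ (threat) |
| its part with $1<V<\frac{2R}{2R-1}$ | $1+V$ | $1+V$ | one gives $2$ (race) |
| $F>1$ | $\max(1+V,2F)$ | $2F$ | all give $2F$ |

In none of the three regimes does the signal raise the limiting payoff (*SI Appendix*, Theorem 1). For example, fix any $d\ge2$ and $R>2$. As $T\to\infty$, every equilibrium of either game has $W\to R$, although $W^*\to R+1$.

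The intuition is that the signal divides labor only if its receiver gives up the search. When $F>1$, sharing the distant reward pays more than owning the near one, so the receiver continues. This agrees with a trend in Table S2 of Wolfe and Plotkin, where the share of non-Pareto dilemmas removed falls from 28.7% at $T=10^3$ to 7.7% at $T=10^5$.

### A threat to follow sets the exact long-horizon worst case

The signal permits a new strategy: stay, but follow anyone who succeeds. Against it an explorer earns $F$ instead of $V$. When $F<1/2<V$, this is enough to stop all exploration, and the collective payoff falls from $1+V$ to $1$.

As $R$ approaches $2$, such environments allow $V$ to approach $2-\sqrt2$. The pair then keeps the fraction
$$c^*=\frac1{3-\sqrt2}=\frac{3+\sqrt2}{7}=0.6306\ldots$$
of its baseline payoff. Conversely, as $T\to\infty$, every pure or mixed signaling equilibrium satisfies $W\ge(c^*-o(1))W^*$, uniformly in $d$ and $R$ (Theorems 2 and 3).

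Most of this loss already occurs at finite parameters. At $d=14$, $R=2.1$ and $T=10^5$, a point of Wolfe and Plotkin's baseline sweep, every baseline equilibrium has $W\ge1.415$, while the signaling game has an equilibrium with $W=1$ (Theorem 4).

### A race to discover can cost one seventh of the collective payoff

The threat is never carried out, and carrying it out would not pay. Can the signal do harm without such a threat?

Suppose each agent retreats when its competitor succeeds. Arriving first is then worth a prize, and each agent explores a little more to win it. But the winner keeps the high rate with which it won, and so exploits the distant reward poorly. When $1<V<2R/(2R-1)$ and the horizon is long, this race is a strict symmetric equilibrium, and hence evolutionarily stable. In the limit the winner earns no more than the loser, and $W\to2$ (Theorem 5).

As $R\to2$ and $V\to4/3$, the race retains $6/7$ of the baseline payoff. For fixed $R$, away from the two critical curves, no sequence of equilibria that finds the distant reward with nonvanishing discounted probability does worse (Theorems 1 and 6).

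## Discussion

A signal of discovery changes both the response to success and the incentive to seek it. At long horizons, away from the critical curves, it leaves the payoffs of inefficient environments unchanged and can spoil efficient ones.

That information can hurt competitors is known in routing (Acemoglu et al. 2018), coverage games (Ferguson et al. 2023) and parallel search (Nakajima 2026). Halac et al. (2017) show that hiding successes can improve a contest. Our two mechanisms also have precedents. The threat is non-credible in the sense of Selten (1965). The race is a form of rent equalization (Fudenberg and Tirole 1985), and its scaling limit is price competition with logit demand (Anderson et al. 1992). What we add is a proof that these mechanisms arise from the foraging rule itself, together with their sharp costs.

The constant $c^*$ marks a real departure from static sharing. In the baseline game, let each agent in turn deviate to its part of an optimal pair. A deviator receives all of a reward that the equilibrium pair leaves vacant, and at least half of any other. Hence $W\ge W^*-W/2$, which is the standard covering argument for $2/3$. It fails with a signal, because the competitor can move to a site in response to the deviation.

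Our results have limits. The constants are asymptotic, and we do not determine the largest gain at finite horizons or on the critical curves. Like Wolfe and Plotkin, we compare worst pure equilibria. Efficient signaling equilibria may coexist with the harmful ones, and we do not determine which would evolve.

## Methods

### Discounting as a random observation time

Let $G$ be independent of the walks, with $\mathbb P(G=t)=(1-\gamma)\gamma^t$ for $t\ge0$. Then $u_i$ is the expectation of agent $i$'s reward $r_i$ at time $G$. The time $G$ is memoryless, its atoms are at most $1/T$, and its law is within total variation distance $1/T$ of that of $G+1$. We take $\gamma\ge1/2$ throughout.

### Construction of the two walks

Each agent uses independent random sequences for its moves before and after discovery. Let $\sigma_i$ be the time at which agent $i$ would reach $d$ if it kept its first rate, and let $\tau_i$ be its actual discovery time. The other agent is $j$. Agent $i$ switches at time $\sigma_j$ if $\sigma_j<\sigma_i$, and $\sigma_j$ is independent of agent $i$'s randomness. Define
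$$D_i=\{\tau_i\le G\},\qquad A_i=\{\sigma_i<\sigma_j,\ \sigma_i\le G\}.$$
Let $x_i$ be agent $i$'s bias at discovery on $D_i$, and $0$ off $D_i$.

The baseline game always has an equilibrium. Both payoffs equal a solitary payoff minus the same sharing term (Wolfe and Plotkin, section S4), so the game has a continuous potential.

### Two classical tools

The Kolmogorov–Rogozin inequality (Rogozin 1961) implies that a sum of $m$ independent integer variables, each with atoms at most $1/2$, has atoms at most $C/\sqrt m$ for an absolute constant $C$.

The matrix-forest theorem (Chebotarev and Agaev 2002, Theorem 3′) applies to any finite transition matrix $P$. Give each arc $v\to v'\ne v$ weight $\gamma P_{vv'}/(1-\gamma)$. Give each spanning forest, directed toward its roots, the product of its arc weights. Then entry $(v,v')$ of $(1-\gamma)(I-\gamma P)^{-1}$ is the fraction of total weight carried by forests in which the root of $v$ is $v'$.

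# SI Appendix

## S1 Estimates for one forager

Write $\rho=\rho(\delta)=(1-\delta)/(1+\delta)$, so that $\rho\le\varepsilon$. The stationary occupancy and mean discovery time below appear in section S2 of Wolfe and Plotkin, along with a heuristic version of the threshold $b$.

For the post-discovery walk with $\delta<1$, let $\mu$ be the stationary law. Starting from $d$, put $k(t)=\mathbb P(s_t=d)$, $f=\mathbb P(s_G=d)$ and $g=\mathbb P(s_G=0)$.

**Lemma 1.**

(a) $\mu(d)=\delta+\varepsilon\mu(0)$, and $\mu(d)$ increases with $\delta$. Also $g\le\mu(0)=\varepsilon\rho^{d-1}\mu(d)\le1/d$ and $\mu(d)\le f\le\mu(d)+d/T$.

(b) $|k(t)-\mu(d)|\le(1-\delta^2)^{t/2}$.

(c) $k(t)-\delta\to0$ as $t,d\to\infty$, uniformly in $\delta$.

*Proof.* (a) Detailed balance gives $\mu(d-z)=2\rho^z\mu(d)$ for $0<z<d$, and the stated value of $\mu(0)$. These ratios decrease with $\delta$, and $0$ is the least likely site. The mean step from $s$ is $\delta+\varepsilon\mathbf 1\{s=0\}-\mathbf 1\{s=d\}$. Its stationary average is zero, which gives $\mu(d)$.

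A walk from $d$ to $0$ passes every site $z$. By memorylessness, $g\le\mathbb P_z(s_G=0)$ and $f\ge\mathbb P_z(s_G=d)$. Averaging over $\mu$ gives $g\le\mu(0)$ and $f\ge\mu(d)$. Finally, $|\delta+\varepsilon g-f|=|\mathbb Es_{G+1}-\mathbb Es_G|\le d/T$.

(b) The symmetrized transition matrix has one diagonal entry, $\delta$. Its remaining part is entrywise at most $\sqrt{1-\delta^2}$ times the symmetrized matrix of the unbiased walk, so has norm at most $\sqrt{1-\delta^2}$. By interlacing under a positive rank-one perturbation, only the top eigenvalue can exceed this in modulus. The spectral expansion of $k(t)$ gives the bound.

(c) Parts (a) and (b) cover $\delta\ge\eta$, for any fixed $\eta>0$. Let $\delta<\eta$ and $t,d>2n$. The spectral expansion gives $k(t)\le k(2n)$, and coupling with the unbiased walk gives $k(2n)\le n^{-1/2}+2n\eta$. Take $n$ large and then $\eta$ small. ∎

We next consider the search itself.

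**Lemma 2.** Let an agent with constant bias start at $z<d$ before discovery, and let $\tau$ be its discovery time.

(a) $\mathbb P(\tau\le t)\le\rho^{d-z}\mathbf 1\{z>0\}+t\varepsilon\rho^{d-1}$. If $z=0$, then $\mathbb P(s_t=s,\tau>t)\le2\rho^s$.

(b) $\mathbb E\tau$ increases with $\delta$ and is largest at $z=0$. There, for $0<\delta<1$, it equals $(\rho^{-d}-1-2d\delta)/(2\delta^2)$.

(c) $\mathbb P(s_G\ne0,\tau>G)\ge(\varepsilon/3)\,\mathbb P(\tau>G)$.

(d) Let $z=0$, $0<\eta\le\delta<1$ and $\lambda=2\delta^2/(\rho^{-d}-1)$. There is a unit exponential variable $\xi$ with $\mathbb E|\lambda\tau-\xi|\le Ce^{-cd}$, where $C,c>0$ depend only on $\eta$.

*Proof.* (a) By gambler's ruin, the walk from $z$ hits $d$ before $0$ with probability at most $\rho^{d-z}$. Add a union bound over departures from $0$. The second claim follows from reversibility of the walk on the half-line, whose weights are $1$ at $0$ and $2\rho^s$ at $s>0$.

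(b, d) The mean passage times from $s$ to $s+1$ satisfy $m_0=1/\varepsilon$ and $m_s=2/\varepsilon+m_{s-1}/\rho$, which gives the monotonicity.

Cut the half-line walk at its visits to $0$. The pieces are independent, with mean length $1/\delta$ and variance bounded for $\delta\ge\eta$. Each reaches $d$ with probability $p=\lambda/\delta$. Let piece $J$ be the first to do so, and let it end at time $Z$. Then $Z-\tau\ge0$ has mean $d/\delta$. Wald's identities give $\mathbb EZ=1/\lambda$ and $\mathbb E(Z-J/\delta)^2\le C/p$. This proves (b), and shows that $\mathbb E|\lambda\tau-pJ|\le C\sqrt p+dp$. Writing $J=\lceil-\xi/\ln(1-p)\rceil$ proves (d).

(c) One step from $0$ gives $\mathbb P(s_G\ne0,\tau>G)\ge\gamma\varepsilon\,\mathbb P(s_G=0,\tau>G)$, and $\gamma\varepsilon/(1+\gamma\varepsilon)\ge\varepsilon/3$. ∎

We use two consequences repeatedly. First, a fixed bias below $b$ is *quick*: by (b), $\mathbb E\tau=o(T)$ from every starting site.

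Second, if $d\to\infty$ and the two first biases have different limits, the agent with the smaller one arrives first with probability tending to $1$. To see this, apply (a) to one agent, and (b) with Markov's inequality to the other, at time $\rho(a)^{-d}$ for some $a$ between the limits.

A switch of rates might let an agent search with a low bias and then exploit with a high one. The next lemma rules this out.

**Lemma 3.** Take a long-horizon limit with $b<1$, and let $N=d^2T$. An agent starts at $0$ with bias $\delta$, and switches to $\delta'$ at a deterministic time $\sigma\le\infty$ unless it has found $d$. Uniformly in $\delta,\delta',\sigma$:

(a) $\sup_{t<\infty}\mathbb P(\tau=t)\to0$;

(b) for each $\eta>0$, the probability of discovery by time $N$ with a bias above $b+\eta$ tends to $0$.

*Proof.* At constant bias, the passage times from $s$ to $s+1$ are independent. For $s\ge1$ their atoms are at most $\varepsilon/2\le1/2$. From distance greater than $m$, the discovery time therefore has atoms at most $C/\sqrt m$.

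Fix $m$. Let $E_m$ be the event that the agent switches while within distance $m$ of $d$. If $\delta\ge1/2$, then $\mathbb P(E_m)\to0$ by Lemma 2(a). If $\delta\le1/2$, an agent that kept its bias would reach $d$ within $m$ further steps with probability at least $4^{-m}$. Hence $\mathbb P(E_m)\le4^mmC/\sqrt{d-1}\to0$.

The supremum in (a) is thus at most $o(1)+C/\sqrt m$. For (b), we may assume $b+\eta<1$. Put $\bar\rho=\rho(b+\eta)$. By Lemma 2(a), the probability is at most $\mathbb P(E_m)+\bar\rho^{\,m}+2N\bar\rho^{\,d-1}$. The last term vanishes because $(\ln T)/d\to\ln(1/\rho(b))<\ln(1/\bar\rho)$. Let $m\to\infty$. ∎

## S2 Payoffs at long horizons

We now reduce the two-agent payoffs to the variables $x_i$. In this section $R$ may vary along the sequence.

**Lemma 4.** Take a long-horizon limit with $d\to\infty$. The following hold uniformly over strategy pairs of either game.

(a) $\mathbb P(x_i>b+\eta)\to0$ for each $\eta>0$.

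(b) $\mathbb P(D_i,\ s_i(G)=0)\le1/d$.

(c) On any event $E$ determined by $G$ and the times $\sigma_1,\sigma_2,\tau_1,\tau_2$, agent $i$'s expected distant reward is $R\,\mathbb E[x_i(1-x_j/2);E]+o(R)$.

*Proof.* Part (a) is trivial if $b=1$. Otherwise condition on $\sigma_j$, apply Lemma 3(b), and use $\mathbb P(G>N)\to0$. Part (b) follows from $g\le1/d$.

For (c), condition on $G$ and the four times. The post-discovery walks are independent, and on $D_i$ agent $i$ is at $d$ with probability $k_i(G-\tau_i)$. For fixed $M$ we have $\mathbb P(0\le G-\tau_i<M)\le M/T$. By Lemma 1(c), we may therefore replace this probability by $x_i$, with error tending to zero in mean. ∎

The proofs of (b) and (c) also apply to the continuation after a signal, wherever the receiver stands.

Staying always earns at least $1/2$. A constant quick bias $\delta$ earns at least $R\delta(1-b/2)-o(R)$ against every strategy. This follows from Lemma 4 if $b<1$, and from $f\ge\delta$ if $b=1$. Letting $\delta\uparrow b$, every pure or mixed equilibrium of either game satisfies
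$$u_i\ge\max\{1/2,\ F-o(R)\}.\tag{S1}$$

Every strategy pair of either game also satisfies
$$W\le\max(1+V,2F)+o(R).\tag{S2}$$
For $b=1$ this follows from $W\le1+R$. For $b<1$, Lemma 4 bounds the payoff by $1+V$ when at most one agent has discovered, and by $R(x_1+x_2-x_1x_2)\le2F$ when both have, up to $o(R)$. Using one or two quick agents shows that $W^*$ attains (S2) up to $o(R)$.

We also need a comparison with staying. Let $S_i$ be the payoff agent $i$ would obtain by never leaving $0$, and let $h_i=\mathbb P(D_i)$.

**Lemma 5.** For every strategy pair of either game,
$$\mathbb E[r_i;D_i^c]\le(1-h_i)S_i-\tfrac12\mathbb P(D_i^c,\ s_i(G)\ne0)+1/d.$$

*Proof.* Let $Y$ be the competitor's walk at its first rate. Staying earns $\tilde r=1-\frac12\mathbf 1\{Y_G=0\}$. On $D_i^c$ the competitor is actually at $Y_G$. There $r_i=\tilde r$ if $s_i(G)=0$, and otherwise $r_i=0\le\tilde r-\frac12$.

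It remains to show that $\mathbb E[\tilde r;D_i]\ge h_iS_i-1/d$. Put $a=\mathbb P(Y_G=0,\sigma_j>G)$, so that $S_i\le1-a/2$. The discounted time at $0$ before discovery is largest for a walk started at $0$. The Markov property at $\tau_i$ and the bound $g\le1/d$ therefore give $\mathbb P(Y_G=0,D_i)\le h_ia+1/d$, as required. ∎

## S3 The signal does not raise the limiting payoff

We determine the baseline payoff in each regime, and show that the signal changes nothing in the two outer regimes.

**Theorem 1.** Take a long-horizon limit with fixed $R$, and any sequence of pure equilibria.

(i) If $V<1/2$, then $W\to1$ in both games.

(ii) If $F>1$, then $W\to2F$ in both games.

(iii) If $V>1/2$ and $F<1$, then $W\to1+V$ in the baseline game, and no strategy pair of either game exceeds $1+V+o(1)$.

*Proof.* We pass to subsequences freely. In (i) and (iii) we have $b<1$, so $d\to\infty$.

(i) Lemmas 4 and 5 give $S_i\le u_i\le h_iV+(1-h_i)S_i+o(1)$. Since $S_i\ge1/2>V$, we get $h_i\to0$. Hence $1\le W\le1+o(1)$.

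(iii) The upper bound is (S2), since $2F<1+V$. In the baseline game, deviations to quick biases near $b$ show that $u_i\ge Q_i-o(1)$, where $Q_i=V(1-\delta_jh_j/2)$.

Given $G$, the events $D_1,D_2$ are independent, with probabilities increasing in $G$. Thus $\mathbb P(D_1\cap D_2)\ge h_1h_2$. Lemmas 2(c), 4 and 5 now give
$$\max(Q_i,S_i)\le h_i\frac{\delta_i}{b}Q_i+(1-h_i)\Big(S_i-\frac{\varepsilon_i}6\Big)+o(1).$$
If $\lim h_i>0$, then $\lim\delta_i\le b<1$, and the inequality forces $h_i\to1$ and $\delta_i\to b$.

If both $h_i\to0$, then $2V\le W+o(1)\le1+o(1)$, which is impossible. If both $h_i\to1$, then $u_i\to F<1$ while $S_i\to1$, which is also impossible. So, after relabeling, $h_1\to1$ and $h_2\to0$. Then $Q_1\to V$ and $S_2\to1$, giving $W\to1+V$.

(ii) By (S1) it suffices to bound $W$ from above.

Suppose first that $d\to\infty$. In the signaling game, replace agent $i$'s second bias by a quick bias near $b$. This changes neither $A_j$, nor the competitor's walk, nor $r_i$ off $A_j$. By Lemma 4, the replacement is worth $V(1-x_j/2)\ge F$ on $A_j$, up to arbitrarily small error. The original strategy is worth no more than this on $A_j\cap D_i$, and at most $1$ on $A_j\setminus D_i$. Hence $\mathbb P(A_j\setminus D_i)\to0$. In the baseline game, the same comparison gives $\mathbb P(D_i^c)\to0$.

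In either game, the probability that exactly one agent has discovered therefore vanishes. So $W\le\max(1,2F)+o(1)=2F+o(1)$.

Now suppose that $d$ is constant, so $F=R/2$. Choose rates $e\to0$ so slowly that their mean discovery time is $o(T)$. By Lemma 1(a), an agent using rate $e$ is at $d$ at time $G$ with probability $1-o(1)$. Site $d$ pays at least $R/2>1$, and other sites pay at most $1$. Deviating to $e$ thus shows that in the baseline game both agents are at $d$ with probability $1-o(1)$. In the signaling game, it shows that $\mathbb P(A_j,\ s_i(G)\ne d)\to0$ for each $i$. If both first rates tend to $0$, it follows that $W\le R+o(1)$.

Suppose instead that $\varepsilon_j$ is bounded away from $0$. Then $\sigma_j$ has bounded mean, and the argument of Lemma 2(c) gives $f_j\le1-\varepsilon_j/3$. By deviating to $(e,e)$, agent $i$ lets $j$ arrive first and earns $R(1-f_j/2)-o(1)$. In equilibrium it earns at most $R(1-f_j/2)$ when $j$ arrives first or ties. On $A_i$ it earns at most $R/2$, outside an event of vanishing probability. Hence $\mathbb P(A_i)\to0$.

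This forces $\varepsilon_i\to0$, since otherwise $i$ would walk straight to $d$ ahead of $j$ with probability bounded below. Therefore $\mathbb P(A_j)\to1$, and $u_j\le f_jR/2+1-f_j+o(1)$. This contradicts (S1). ∎

## S4 The threat equilibrium and the sharp constant

To obtain an exact equilibrium we must exclude every deviation, including arbitrarily small exploration rates.

**Theorem 2.** Take a long-horizon limit with fixed $R$, $b>0$ and $F<1/2$. For a suitable fixed $\varepsilon'$, the pair $((0,\varepsilon'),(0,\varepsilon'))$ is a signaling equilibrium for all large $T$. Its collective payoff is $1$.

*Proof.* Choose $0<\eta<\min(b,1-b)$ so that
$$F_\eta=R(b+\eta)\big(1-(b-\eta)/2\big)<1/2,$$
and set $\delta'=b-\eta$. A deviator never receives a signal, so only its first rate $\varepsilon>0$ matters. Let $h$ be its probability of discovery by time $G$. By Lemma 2(c), it earns at most $(1-h)(1/2-\varepsilon/6)$ before discovery.

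If $\delta\ge b+\eta$, Lemma 2(a) gives
$$u\le\tfrac12-\tfrac\varepsilon6+RT\varepsilon\rho^{d-1}.\tag{S3}$$
This is below $1/2$ for large $T$, because $T\rho(b+\eta)^{d-1}\to0$.

If $\delta\le b+\eta$, we use that the follower is quick. Lemma 4 gives $u\le(1-h)(1/2-\varepsilon/6)+hF_\eta+o(1)$. Since $\varepsilon\ge1-b-\eta$, this is uniformly below $1/2$ for large $T$. ∎

We now show that no other equilibrium can be asymptotically worse.

**Theorem 3.** Let $c^*=(3+\sqrt2)/7$. For each $\eta>0$, the following hold for all sufficiently large $T$.

(i) In every admissible environment, every pure or mixed signaling equilibrium has $W\ge(c^*-\eta)W^*$.

(ii) Some admissible environment has a pure signaling equilibrium whose collective payoff is at most $c^*+\eta$ times that of every pure baseline equilibrium.

*Proof.* (i) It suffices to treat a long-horizon limit in which $R$ may vary.

Let $b>0$. Since $2F\ge Rb$, the errors in (S1) and (S2) are $o(W)$. We need only show that
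$$\max(1,2F)\ge c^*(1+V).$$
Here $2F=V(2-b)$ and $b\le\min(1,V/2)$. For $V\le2-\sqrt2$, we have $1\ge c^*(1+V)$. On $[2-\sqrt2,2]$, the concave function $V(2-V/2)-c^*(1+V)$ is zero at the left end and positive at the right. For $V\ge2$, we have $2F\ge V\ge\frac23(1+V)$.

Let $b=0$. Here $R$ may be very large, so we need relative error bounds. For an agent as in Lemma 3, any $t\le N$, and fixed $M,\zeta>0$,
$$\mathbb P(s_t=d)\le\mathbb P(t-M<\tau\le t)+o(1)+\zeta+\sup_{\delta,\ t'\ge M}|k(t')-\delta|.$$
By Lemmas 1(c) and 3, $\mathbb P(s_t=d)\to0$ uniformly in $t\le N$, the two biases and the switching time.

Write $\alpha(\varepsilon)$ and $\beta(\varepsilon)$ for a lone agent's probabilities of being at $0$ and at $d$ at time $G$. Consider a deviation to $(\varepsilon,\varepsilon)$, and condition on the deviator's path and on $G$. The competitor is then an agent as in Lemma 3. So the deviation earns at least
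$$\alpha(\varepsilon)/2+R\beta(\varepsilon)(1-o(1))-Re^{-d^2},$$
where the last term covers $G>N$.

Each agent can secure $R\beta(\varepsilon)/2$, so $W\ge R\beta(\varepsilon)$ for every $\varepsilon$. Also $\beta(1)\ge(\gamma/2)^d/T=e^{-O(d)}$. Both errors are therefore $o(W)$. Apply the deviation to the two rates attaining $W^*$, and use $W\ge1$:
$$W^*\le\min(1,\alpha_1+\alpha_2)+R(\beta_1+\beta_2)\le\tfrac12+(1+o(1))W\le(\tfrac32+o(1))W.$$
Since $2/3>c^*$, this proves (i).

(ii) Choose $R>2$ and $b$ with $F<1/2<V$ and $V$ close to $2-\sqrt2$. This is possible by taking $R$ near $2$ and $b$ just below $1-\sqrt{1-1/R}$. Set $d=\lceil\ln T/(2\operatorname{artanh}b)\rceil$, which is admissible for large $T$. By Theorems 1(iii) and 2, the ratio of payoffs tends to $1/(1+V)$. ∎

## S5 An example at a finite horizon

The same estimates, with explicit constants, give an example within the original parameter range.

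**Theorem 4.** Let $d=14$, $R=2.1$ and $T=10^5$. The pair $((0,0.715),(0,0.715))$ is a signaling equilibrium with $W=1$. Every pure baseline equilibrium has $W\ge1.415$.

*Proof.* For a lone agent with $\varepsilon>0$, put $h=\mathbb E\gamma^\tau$ and $\theta(\delta)=\mathbb E\tau/T$, given by Lemma 2(b). Then
$$\gamma^{T\theta}\le h\le1/(1+\theta).$$
The first bound is Jensen's inequality. For the second, $\psi(z)=\mathbb E_z\gamma^\tau$ is at least $h$, and before discovery $\psi(s_t)$ has mean increment $(1/\gamma-1)\psi(s_t)$. Summing up to $\tau$ gives $1-h\ge h\theta$.

The mean step before discovery is $\mathbf 1\{s=0\}-\delta$. Comparing the stopped walk at times $G$ and $G+1$ gives
$$\delta(1-h)\le\mathbb P(s_G=0,\tau>G)\le\delta(1-h)+d/T.$$
Against a competitor with first rate $0$, the agent therefore earns
$$u\le\delta(1-h)/2+hK+0.0001,\tag{S4}$$
where $K\le g+Rf$ is its continuation payoff from discovery.

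For $\delta\ge1/2$, (S3) gives $u<1/2$, since $RT\,3^{-13}<1/6$. For $\delta\le0.2$, Lemma 1(a) gives $K\le1/14+2.1\cdot0.2012<0.495$, and again $u<1/2$.

Let $0.2\le\delta\le0.5$. Then $\rho^{13}<0.0052$, so Lemma 1(a) gives $f\le1.006\delta$, $g\le0.0053\delta$ and $K\le2.12\delta$.

The threat lowers this bound. Since $\theta(0.285)<0.226$, the follower has $h\ge0.797$, and its discounted occupancy of $d$ is at least $0.227$. By Lemma 1(b), the deviator has $k(t)\ge0.999\delta$ for $t\ge500$, and $\mathbb P(G<500)\le0.005$. Sharing thus costs at least $1.05\cdot0.999\delta\cdot0.222>0.23\delta$, so $K\le1.89\delta$ under the threat.

On each interval below we apply (S4), bounding $\theta$ at the left endpoint and $\delta$ at the right.

| Range of $\delta$ | $\theta\ge$ | $K/\delta\le$ | $u\le$ |
|---|---|---|---|
| $[0.2,0.26]$ | 0 | 1.89 | 0.492 |
| $[0.26,0.285]$ | 0.126 | 1.89 | 0.495 |
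| $[0.285,0.305]$ | 0.225 | 1.89 | 0.499 |
| $[0.305,0.325]$ | 0.363 | 1.89 | 0.495 |
| $[0.325,0.36]$ | 0.596 | 1.89 | 0.494 |
| $[0.36,0.42]$ | 1.47 | 2.12 | 0.486 |
| $[0.42,0.5]$ | 7.8 | 2.12 | 0.343 |

Every entry in the last column is below $1/2$, which proves the first claim.

In the baseline game, bias $0.285$ earns at least $0.285(0.5+1.6\cdot0.797)>0.505$ against a stayer. So in every equilibrium some agent explores. Relative to staying, it forgoes at least $1/2$ whenever it is away from $0$, and gains at most $R$ when it is at $d$. Both bounds are equalities against a stayer. Its rate must therefore earn at least $1/2$ against a stayer, a comparison also made in section S5 of Wolfe and Plotkin.

The bounds above that do not use the threat force $0.2\le\delta\le0.36$. Then (S4) with $K\le2.12\delta$ gives $\delta(1-h)\le0.163$. The explorer is thus at $0$ with probability at most $0.163+d/T+g<0.17$. Its competitor can secure $0.915$ by staying, and the explorer can secure $1/2$. ∎

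## S6 The race equilibrium

Near the bias $1/R$, a change of order $1/d$ alters the odds of arriving first by a constant factor. We solve the game on that scale, and control the error well enough to obtain an exact equilibrium.

**Theorem 5.** Take a long-horizon limit with fixed $R$ and $1<V<2R/(2R-1)$. For all large $T$, the signaling game has a strict equilibrium $((\varepsilon,0),(\varepsilon,0))$ with $\varepsilon\to1-1/R$ and $W\to2$. Every sequence of pure baseline equilibria has $W\to1+V$.

*Proof.* The hypotheses give $1/R<b<1$ and $F<V(1-1/(2R))<1$. The last claim is therefore Theorem 1(iii).

Choose $\eta>0$ with $R\eta<1/2$, $b+\eta<1$ and $R(b+\eta)(1-1/(2R))<1$. Put $\kappa=2/(1-R^{-2})$ and write
$$\delta_i=\frac1R+\frac{y_i}{\kappa d}.$$
Let agent 2 have $y_2\in[1,3]$ and second rate $0$. We find agent 1's best response. Call a quantity *negligible* if it is uniformly $O(e^{-cd})$ for some $c>0$. Both $d/T$ and $\mathbb E\sigma_2/T$ are negligible.

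If $\delta_1<\eta$, agent 1 arrives first with probability $1-o(1)$ and earns at most $1/2+o(1)$. Staying earns $1-o(1)$. So assume $\delta_1\ge\eta$.

*The second rate.* Suppose agent 1 is signaled at site $z$, and restart the clock. With rate $0$ it is at $0$ from time $z$ onward, and earns $1$ up to a negligible error. Let $\Delta$ be the gain from using $\varepsilon'>0$ instead.

If $\delta'\le b+\eta$, let $\phi$ be its probability of discovery by time $G$. By Lemmas 2(c) and 4, it earns at most
$$(1-\phi)(1-\varepsilon'/3)+\phi R(b+\eta)(1-\delta_2/2)+o(1).$$
This is bounded away from $1$, so $\Delta\le-c$.

If $\delta'\ge b+\eta$, note that the agent cannot reach $0$ before time $z$. The argument of Lemma 2(c) gives $\mathbb P(G\ge z,\ s_G\ne0)\ge\gamma^z\varepsilon'/3$, and on that event it loses at least half the near reward. By Lemma 2(a),
$$\Delta\le-\gamma^d\varepsilon'/6+R\big(\rho(\delta')^{d-z}+T\varepsilon'\rho(\delta')^{d-1}\big).$$

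Since $\rho(\delta')\le\varepsilon'$, in both cases $\Delta\le-c\varepsilon'$ for $z\le d/2$, and $\Delta\le C\varepsilon'$ for all $z$. By Lemma 2(a), a signal at $z>d/2$ has negligible probability. The total gain from a positive second rate is therefore at most
$$\varepsilon'\big(O(e^{-cd})-c\,\mathbb P(A_2)\big).\tag{S5}$$

*The first rate.* Now let both second rates be $0$. Use Lemma 2(d), with independent $\xi_1,\xi_2$. Outside an event of negligible probability, each $\ln(\lambda_i\sigma_i/\xi_i)$ is negligible. Since $\ln(\xi_1/\xi_2)$ has bounded density, ties are negligible, and $\mathbb P(A_1)$ differs negligibly from $w=\lambda_1/(\lambda_1+\lambda_2)$. For $\delta_1=1$ this holds with $w=0$.

By Lemma 1(a), agent 1 earns $R\delta_1$ after winning and $1$ after losing, up to negligible errors. Hence
$$u_1=1+w(R\delta_1-1)+E,\tag{S6}$$
with $E$ negligible.

The first two derivatives of $E$ in $\delta_1$ are also negligible near $1/R$. Indeed, the game is a Markov chain on $O(d^2)$ states. Each transition probability is a constant multiple of $1$, $\delta_1$, $1-\delta_1$ or $1+\delta_1$. By the matrix-forest theorem, $u_1$ is an average of fixed rewards in $[0,R]$, with weights that are products of $O(d^2)$ such factors. On a fixed neighborhood of $1/R$, the $n$th derivative of each weight is at most $(Cd^2)^n$ times that weight. So $u_1'''=O(d^6)$. The explicit term in (S6) has third derivative $O(d^3)$. Since $|E|\le Ce^{-cd}$, Taylor's formula with step $e^{-cd/3}$ makes $E'$ and $E''$ negligible.

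*The fixed point.* Let $U=(\kappa d/R)(u_1-1)$. By (S6) and the formula for $\lambda$,
$$U\to U_\infty(y_1,y_2)=\frac{y_1}{1+e^{y_1-y_2}},$$
together with two derivatives in $y_1$, uniformly on bounded sets. For $y_1\le0$ we have $U\le o(1)$. For $y_1\ge y_2$ we have $w\le Ce^{-2(y_1-y_2)/\kappa}$. So the positive parts converge uniformly over all $\delta_1\ge\eta$.

For $y_2\in[1,3]$, the unique maximizer of $U_\infty$ solves $y_1=1+e^{y_2-y_1}$ and lies in $(1,3)$. On $[1,3]$, the second derivative of $\ln U_\infty$ in $y_1$ is at most $-1/9$. For large $d$, it follows that $U$ has a unique maximizer, which lies in $[1,3]$ and beats all values outside that interval by a fixed margin. By uniqueness the maximizer is continuous in $y_2$, so this map of $[1,3]$ to itself has a fixed point.

By (S5), a positive second rate cannot overcome the margin when $y_1\notin[1,3]$. When $y_1\in[1,3]$, $\mathbb P(A_2)$ is bounded below, so a positive second rate strictly loses. The fixed point is therefore a strict equilibrium, and (S6) gives $W=2+O(1/d)$. ∎

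## S7 The largest loss when the distant reward is found

The ratio $2/(1+V)$ in Theorem 5 approaches $6/7$ as $R\to2$ and $V\to4/3$. We show that this is optimal. By Theorem 1, only the middle regime needs an argument.

**Theorem 6.** Take a long-horizon limit with fixed $R$, $V>1/2$ and $F<1$. Every sequence of pure signaling equilibria with $\mathbb P(D_1\cup D_2)$ bounded away from $0$ satisfies $\liminf W\ge\frac67(1+V)$.

*Proof.* Pass to a subsequence along which all biases, probabilities and payoffs converge, and use the same symbols for their limits. Ties vanish by Lemma 3(a). Put $a_i=\mathbb P(A_i)$ and $a_0=1-a_1-a_2<1$.

Call agent $i$ a *leader* if $a_i>0$. By Lemma 4(a) and the consequences of Lemma 2, every leader has first bias $m=\min(\delta_1,\delta_2)\le b$. If $m<b$, then $a_0=0$.

*The receiver gives up.* Let $i$ be a leader. Conditionally on $A_i$, agent $j$ can obtain $L=\max\{1,V(1-m/2)\}$, by using second rate $0$ or a quick bias near $b$. If $\phi$ is its conditional probability of discovery, it actually earns at most
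$$(1-\phi)(1-\varepsilon_j'/3)+\phi R\delta_j'(1-m/2).$$
Moreover, $\phi>0$ implies $\delta_j'\le b<1$. Optimality leaves two possibilities:

- it follows, with $\phi=1$, $\delta_j'=b$ and $V(1-m/2)\ge1$;
- it gives up, with $\phi=0$, $\varepsilon_j'=0$ and $V(1-m/2)\le1$.

Suppose it follows. Since $F<1$, we have $m<b$ and $a_0=0$. Conditionally on $A_i$, the leader earns $Rm(1-b/2)<F$. By (S1), agent $j$ must also be a leader, so its first bias is quick. Agent $i$ could then set its first rate to $0$ and obtain $L$. But $u_i\le a_iF+a_jL<L$, a contradiction.

So the competitor of every leader gives up, and the conditional collective payoff on $A_1\cup A_2$ is $1+Rm$. Since $\varepsilon_j'=0$ in the limit, Lemma 4(a) shows that $j$ also gives up after any deviation by $i$.

*The case $m=b$.* A leader $i$ can obtain $V$ by using a quick bias near $b$, and $S_i$ by staying. Also $h_i=a_i$. The one-step argument of Lemma 2(c), with an error of at most $\mathbb P(G=\sigma_j)\le1/T$, gives $\mathbb P(D_i^c,\ s_i(G)\ne0)\ge(1-b)a_0/3$ in the limit. By Lemma 5,
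$$\max(V,S_i)\le a_iV+(1-a_i)S_i-(1-b)a_0/6.$$
Hence $a_0=0$ and $W=1+V$.

*The case $m<b$.* Here $W=1+Rm$. If one agent had first bias above $m$, the leader could raise its own bias slightly, still arrive first, and earn more. So both first biases equal $m$ and are quick. Either agent can then obtain $1$ by staying, which gives $W\ge2$. This proves the claim for $V\le4/3$.

For $V\ge4/3$, use $m\ge2(1-1/V)$ and $R>2$ to get $W\ge5-4/V$. The condition $F<1$ implies $V<2$. The concave function $5-4/V-\frac67(1+V)$ is zero at $4/3$ and positive at $2$, which completes the proof. ∎
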